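# How Small Can a Bound on Zero-Effect Regions Be? A Percolation Law for Randomization Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests give finite-sample upper confidence bounds for the largest covariate region that a treatment leaves unaffected. We ask how small such a bound can be in a given experiment, and show that percolation gives the answer. Declare each unit open, independently, with probability equal to the Chernoff affinity of its treated and control outcome laws. For every family of regions, we construct a valid bound whose tail is at most a constant times that of the largest open region, after an arbitrarily small increase in these probabilities. For nearest-neighbour regions in any fixed dimension, we prove a matching lower bound for all valid procedures. The constants do not depend on the sample size. Consequences include the exact asymptotic size of the best bound when treatment acts everywhere, an optimal assignment design, and a transition from linear to logarithmic bounds for connected regions of arbitrary shape.

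## 1 Introduction

A trial may establish that a drug works without establishing that it works across all ages. One way to address this is to bound the size of the largest age range in which no patient is affected. Suppose the bound is 130 patients. The investigator will want to know whether a better test, or a better assignment scheme, could have brought it down to 30. She may also want a bound for regions that are not intervals or balls.

Randomization tests of sharp nulls (Fisher, 1935) have been extended to bound the number of affected units (Caughey et al., 2023). Li and Zhang (2026) introduced the largest zero-effect region and bounded its size over nearest-neighbour regions. They determined the worst-case rate of the excess, up to a logarithmic factor, over a class of effect patterns. For a single region, the best error exponent of an independence test is the umlaut information (Girardi et al., 2025). Work on combinatorial detection treats many overlapping regions, but with a known law outside the region (Addario-Berry et al., 2010; Arias-Castro and Grimmett, 2013). Design-based validity allows arbitrary potential outcomes there. These results leave open what the best valid bound is for a given experiment.

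**Contributions.** We compare valid bounds with the largest open region in a site percolation on the units. Under balanced assignment, unit $i$ is open with probability $\rho_i=\int\sqrt{p_{i0}p_{i1}}$, where $p_{i0}$ and $p_{i1}$ are its two outcome densities. Section 2 defines this benchmark.

In Section 3, we attain the benchmark for *every* family of regions, without a complexity condition or a logarithmic loss. Tests that accumulate unit-level evidence monotonically cannot do this. We instead construct a quadratic form. A negative power of it is an e-value under the null, and its mean under the alternative is exactly a percolation probability. Section 4 covers complete randomization and unknown outcome laws.

In Section 5, we show that the benchmark cannot be improved for nearest-neighbour regions, whatever the covariates and the zero-effect set. We also show that response-adaptive assignment cannot improve on the best independent design. Section 6 works out examples. If treatment shifts Gaussian outcomes by $\Delta$ standard deviations everywhere, the best bound is asymptotically $8\Delta^{-2}\log n$ in every dimension.

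The closest analogues are in information theory. Polyanskiy and Wu (2020) use percolation to prove impossibility results for reconstruction. A recent preprint (arXiv:2612.21208) shows that, for every binary linear code, the erasure channel is the worst symmetric channel with a given Bhattacharyya parameter. That theorem concerns decoding under a linear structure, whereas our null is an arbitrary union of sharp nulls. Our lower bound plants a spread random set, as in Mossel et al. (2022). It also uses a weighted form of a counting argument of Ge et al. (2026) and Shangguan (2026).

## 2 From zero-effect regions to percolation

### 2.1 Preliminary: valid upper confidence bounds

Unit $i\in[n]$ has fixed covariates, real potential outcomes $Y_i(0),Y_i(1)$, assignment $Z_i\in\{0,1\}$, and observed outcome $Y_i=Y_i(Z_i)$. Let $\mathcal F$ be a family of subsets of $[n]$, chosen in advance. Write
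$$
K(A):=\max\{|B|:B\in\mathcal F,\ B\subseteq A\},\qquad K_0:=K(\{i:Y_i(1)=Y_i(0)\}),
$$
with empty maxima equal to zero. Fix $\alpha\in(0,1)$. A possibly randomized statistic $U$ is *valid* if $\mathbb P\{U\ge K_0\}\ge1-\alpha$ for every fixed table of potential outcomes.

Li and Zhang (2026) take $\mathcal F=\{N_i^{(k)}:i,k\in[n]\}$. Here $N_i^{(k)}$ consists of the $k$ units whose rank vectors $v_j\in\mathbb R^d$ are nearest to $v_i$, with ties resolved by the smaller first coordinate. We call these *nearest-neighbour regions*. For $d=1$ they are the contiguous blocks.

We consider three kinds of design.

- A *Bernoulli design* treats units independently with probabilities $\pi_i\in(0,1)$.
- *Complete randomization* treats a uniformly chosen set of $n_1$ units, with $\pi_i=n_1/n\in[\pi_{\min},1-\pi_{\min}]$.
- A *sequential design* takes the units in a fixed order and lets the law of $Z_i$ depend on earlier assignments and outcomes. This includes the first two.

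### 2.2 The percolation benchmark

The following model is used only to measure the size of a bound. Validity never relies on it.

**Assumption 1 (Outcome model).** The pairs $(Y_i(0),Y_i(1))$ are independent across units. The marginal laws of each pair are mutually absolutely continuous, with densities $p_{i0}$ and $p_{i1}$.

Define the overlap, the affinity and its exponent by
$$
\omega_i:=\int\min(p_{i0},p_{i1}),\qquad \rho_i:=\int p_{i1}^{\pi_i}p_{i0}^{1-\pi_i},\qquad c_i:=-\log\rho_i .
$$
Then $\omega_i\le\rho_i\le1$, and both equal one for an unaffected unit. For $\pi_i=1/2$, Cauchy–Schwarz also gives $\rho_i\le\sqrt{2\omega_i}$.

For $r\in(0,1]^n$, let the open set $O_r$ contain each unit $i$ independently with probability $r_i$. Our benchmark is
$$
\theta_r(k):=\mathbb P\{K(O_r)\ge k\}.
$$
Operations on vectors, such as $\rho^{1-\delta}$, are coordinatewise.

## 3 A bound for regions of any shape

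Throughout this section the design is Bernoulli.

### 3.1 Accumulating evidence is not enough

Take $N$ groups of $b$ units, and let a region contain at most one unit from each group. Let $\pi_i=1/2$. Suppose outcomes are binary with $\mathbb P\{Y_i(z)\ne z\}=\epsilon<1/2$, and that $(1-\epsilon)^b\le1/2$. The benchmark probability $\theta_\rho(N)=\{1-(1-\rho_1)^b\}^N$ tends to zero as $N\to\infty$.

Let $D=\{i:Y_i\ne Z_i\}$ be the units whose data speak against an effect. Consider a level-$\alpha$ test of $K_0\ge N$ whose rejection probability is a non-increasing function of $D$. Its power is at most $\alpha$, for every $N$.

To see this, choose one unit uniformly in each group and give it $Y_i(0)=Y_i(1)=0$. Give the others $Y_i(z)=z$. Under this null, $D$ meets each group in the empty set or a uniform singleton, each with probability $1/2$. Under the outcome model, $D$ meets each group in an exchangeable set that is nonempty with probability at least $1/2$. The null version of $D$ can therefore be coupled inside the alternative version, so the power is at most the size.

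### 3.2 A quadratic statistic

Fix $s>0$ and put $\gamma=s/(1+s)$. Let $Z\sim\operatorname{Bernoulli}(\pi)$, and let $R>0$ be a number that plays the role of a likelihood ratio. For $z\in\{0,1\}$, define
$$
h_z:=\frac{R^z}{(1-\pi+\pi R^\gamma)^{1/\gamma}},\qquad \lambda_z:=h_z^{\gamma-1}.
$$
Let $m_0,m_1$ solve the two linear equations $\mathbb E\,m_Z=\mathbb E\,h_Zm_Z=1$, with $m_0=m_1=1$ when $R=1$. Thus
$$
\lambda_z^{-1-s}=h_z,\qquad
\mathbb E\,\lambda_Z^{-s}=\mathbb E\,h_Z\lambda_Z=\mathbb E\,m_Z=\mathbb E\,h_Zm_Z=1. \tag{1}
$$
Define matrices with rows and columns indexed by $\{0,1\}$:
$$
M_z:=\begin{pmatrix}1-2m_z+\lambda_z&m_z-\lambda_z\\ m_z-\lambda_z&\lambda_z\end{pmatrix},
\qquad J:=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$
The entries of $M_z$ sum to one, and $M_z=J$ when $R=1$.

**Lemma 1 (One unit).** *The matrices $M_0$ and $M_1$ are positive semidefinite. For every positive semidefinite $2\times2$ matrix $G$, with the convention $0^{-s}=\infty$,*
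$$
\mathbb E\,\{\operatorname{tr}(GM_Z)\}^{-s}\le\{\operatorname{tr}(GJ)\}^{-s}.
$$

For each unit, choose in advance a positive *working ratio* $R_i(y)$, a guess at $p_{i1}(y)/p_{i0}(y)$. Write $\lambda^{(i)},m^{(i)},M^{(i)}$ for the quantities above at $\pi=\pi_i$, $R=R_i(Y_i)$ and $z=Z_i$. For $x\in\{0,1\}^n$, let $f_k(x)$ indicate that $K(\{i:x_i=1\})\ge k$. Our statistic is
$$
\Phi_k:=\sum_{x,x'\in\{0,1\}^n}f_k(x)f_k(x')\prod_{i=1}^nM^{(i)}(x_i,x_i'). \tag{2}
$$
It is nonnegative by Lemma 1, and small values are evidence against $K_0\ge k$.

The construction has two features. Under the null, Lemma 1 lets us replace each unaffected unit by one that is open with certainty. Under a correct working model, the off-diagonal entries have mean zero, so (2) averages to a percolation probability.

To invert the tests, fix $r\in(0,1]^n$. For $1\le k\le K([n])$, let $g(k)$ be the smallest positive size with the same value of $\lfloor\log_2\theta_r(\cdot)\rfloor$ as $k$. We report
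$$
\widehat K:=\max\{1\le k\le K([n]):\Phi_{g(k)}^{\,s}>\alpha\}. \tag{3}
$$

**Theorem 1 (Upper bound).** *Let $\mathcal F$ be any family of regions.*

*(a) For every table with $K_0\ge k$, we have $\mathbb E\,\Phi_k^{-s}\le1$. The bound $\widehat K$ is valid.*

*(b) Suppose Assumption 1 holds and*
$$
\mathbb E\lambda^{(i)}\le\mathbb Em^{(i)}\le r_i\qquad\text{for all }i. \tag{4}
$$
*Then, for every $k\ge1$,*
$$
\mathbb E\,\Phi_k\le\theta_r(k),\qquad \mathbb P\{\widehat K\ge k\}\le4\alpha^{-1/s}\,\theta_r(k).
$$

*(c) If $R_i=p_{i1}/p_{i0}$, then (4) holds with equalities and $\mathbb E\,\Phi_k=\theta_r(k)$, where*
$$
r_i=\rho_{i,s}:=\int\{(1-\pi_i)p_{i0}^\gamma+\pi_ip_{i1}^\gamma\}^{1/\gamma}.
$$
*Moreover, $\rho_{i,s}\downarrow\rho_i$ as $s\downarrow0$.*

The quantity $-\log\rho_{i,s}$ is the function $E_0$ of Gallager (1965), evaluated at $1/s$. The factor $4\alpha^{-1/s}$ does not involve the sample size, the regions or the outcome laws. In the example of Section 3.1 we have $\rho_{i,s}<1$, so the power of our test tends to one.

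**Computation.** For contiguous blocks, $f_k(x)$ can be evaluated by recording the current run of ones and freezing the count when it reaches $k$. Tracking one count for $x$ and one for $x'$ evaluates (2) in $O(nk^2)$ operations. We do not have an efficient algorithm for general families.

## 4 Extensions

### 4.1 Complete randomization

Fixing the treated total makes the assignments dependent. We weaken the dependence by ignoring each unit independently with a small probability $\eta$.

**Proposition 1 (Complete randomization).** *Under complete randomization, for every $\mathcal F$ and $\eta\in(0,1)$, there is a valid bound such that Assumption 1 and (4) imply*
$$
\mathbb P\{\widehat K\ge k\}\le C\,\theta_{\eta+(1-\eta)r}(k)\qquad\text{for all }k\ge1.
$$
*The constant $C$ depends only on $\alpha,s,\eta$ and $\pi_{\min}$.*

### 4.2 Unknown outcome laws

Condition (4) allows working ratios that understate the effect. Combining countably many of them removes the need to know the laws.

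**Proposition 2 (Unknown laws).** *Use a Bernoulli or completely randomized design with a fixed common treatment probability $\pi$. Divide the units in advance into a fixed number of strata. For every $\mathcal F$, there is a valid bound, constructed without knowledge of the outcome laws, with the following property. If Assumption 1 holds and $(p_{i0},p_{i1})$ is constant within strata, then for every $\delta\in(0,1)$,*
$$
\mathbb P\{\widehat K\ge k\}\le C\,\theta_{\rho^{1-\delta}}(k)\qquad\text{for all }k\ge1.
$$
*The constant $C$ depends on $\alpha,\pi,\delta$ and the stratum laws, but not on $n$, $k$ or $\mathcal F$.*

## 5 Optimality

### 5.1 Arbitrary regions

The data do not identify the coupling of $Y_i(0)$ and $Y_i(1)$ (see Heckman et al., 1997). Under the maximal coupling, the unaffected units have the law of $O_\omega$. Hence, under Assumption 1 and any sequential design, every valid bound satisfies
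$$
\mathbb P\{U\ge k\}\ge(1-\alpha)\,\theta_\omega(k). \tag{5}
$$
Together with Theorem 1, this places the best bound for any family between percolation at $\omega$ and percolation at $\rho$.

The overlap can be the right parameter. Suppose $\mathcal F$ contains all subsets, and all units share one treatment probability and one pair of laws. With $\phi=\mathbf 1\{p_1>p_0\}$, the sum $\sum_i\{\phi(Y_i(1))-\phi(Y_i(0))\}$ is at most $n-K_0$ and has mean $n(1-\omega)$. Its Horvitz–Thompson estimate, with a Hoeffding margin, gives a valid bound $n\omega+O_{\mathbb P}(\sqrt n)$.

### 5.2 Nearest-neighbour regions

For nearest-neighbour regions, the affinity is the right parameter. Write
$$
\ell_i:=\log(p_{i1}/p_{i0}),\qquad q_i:=p_{i1}^{\pi_i}p_{i0}^{1-\pi_i}/\rho_i .
$$

**Assumption 2 (Moments).** For a constant $\kappa$ and every $i$, $\int\ell_i^2e^{|\ell_i|}q_i\le\kappa c_i$.

When the $\pi_i$ stay away from zero and one, this holds for uniformly bounded $\ell_i$. It also holds for Gaussian outcomes with uniformly bounded standardized shifts $\Delta_i$, for which $c_i=\pi_i(1-\pi_i)\Delta_i^2/2$. Effects may have either sign and may be arbitrarily small.

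The *Chernoff allocation* $\pi_i^*$ minimizes $\int p_{i1}^tp_{i0}^{1-t}$ over $t\in(0,1)$. We take $\pi_i^*=1/2$ if the two laws agree. At this allocation, $c_i$ is the information number of Chernoff (1952).

**Theorem 2 (Lower bound).** *Let $\mathcal F$ be the nearest-neighbour regions in dimension $d$. Consider either of the following settings:*

*(i) a Bernoulli or completely randomized design with treatment probabilities $\pi_i$;*

*(ii) any sequential design, with $\rho_i$, $c_i$ and $q_i$ defined using $\pi_i=\pi_i^*$.*

*Under Assumptions 1 and 2, for every $\delta\in(0,1)$, every valid bound $U$ satisfies*
$$
\mathbb P\{U\ge k\}\ge C^{-1}\theta_{\rho^{1+\delta}}(k)\qquad\text{for all }k\ge1,
$$
*where $C$ depends only on $d,\kappa,\alpha$ and $\delta$.*

**Corollary 1 (Percolation law).** *In setting (i) of Theorem 2, for all $k\ge1$,*
$$
C^{-1}\theta_{\rho^{1+\delta}}(k)\ \le\ \inf_{U\text{ valid}}\mathbb P\{U\ge k\}\ \le\ C\,\theta_{\rho^{1-\delta}}(k). \tag{6}
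$$
*One valid bound satisfies the upper inequality for all $k$. In setting (ii), (6) holds with the infimum also taken over sequential designs, and the Bernoulli design with probabilities $\pi_i^*$ achieves the upper inequality. The constant depends only on $d,\kappa,\alpha,\delta$ and, under complete randomization, $\pi_{\min}$.*

The law holds at every sample size and every tail level. It places no condition on the shape of the zero-effect set or on how effects grow near its boundary. The bound achieving (6) is tuned to the outcome laws, but it remains valid when they are wrong.

## 6 Examples

In this section, the design is Bernoulli or completely randomized with a fixed common $\pi$. All affected units share a fixed pair of distinct laws satisfying Assumptions 1 and 2, with parameters $\omega$, $\rho$ and $c$.

### 6.1 A treatment that acts everywhere

**Corollary 2 (Resolution).** *Suppose every unit has this pair of laws. For nearest-neighbour regions in any fixed dimension, any covariates and any $\epsilon\in(0,1)$, the bound in Proposition 2 satisfies*
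$$
\mathbb P\{\widehat K\le(1+\epsilon)c^{-1}\log n\}\to1.
$$
*Every sequence of valid bounds satisfies $\liminf_n\mathbb P\{U\ge(1-\epsilon)c^{-1}\log n\}\ge1-\alpha$.*

This is an analogue, for confidence bounds, of the longest-run law of Erdős and Rényi (1970). For a Gaussian shift and $\pi=1/2$, the resolution is $8\Delta^{-2}\log n$. For small $\Delta$, the identification argument (5) gives only about $2.5\,\Delta^{-1}\log n$.

The centred statistic of Li and Zhang (2026) does not attain this resolution for strong effects. It vanishes on any block whose units share one assignment. Under balanced assignment, symmetry then gives an exact $p$-value of at least $1/2$. For $d=1$ and $\alpha<1/2$, their bound with exact $p$-values is therefore at least $(1-o_{\mathbb P}(1))\log_2n$, however large $\Delta$ is.

### 6.2 Several zero-effect blocks

Let $d=1$, with $N$ zero-effect blocks of common length at least $(\log n)^2$. Suppose at least $(\log n)^2$ affected units separate them from each other and from the ends. Percolation lengthens each block by two geometric runs.

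By (6), the smallest attainable excess over the block length is $O_{\mathbb P}(1)$ when $N$ is bounded, and $(1+o(1))c^{-1}\log N$ when $N\to\infty$. Here the attaining bound is tuned to the positions of the blocks.

### 6.3 Connected regions of arbitrary shape

Let the units be the sites of a cube in $\mathbb Z^d$, $d\ge2$, all with the same pair of laws. Let $\mathcal F$ contain every connected set, and let $p_c$ be the critical probability of site percolation.

**Corollary 3 (Connected regions).** *If $\rho<p_c$, the bound in Proposition 2 is $O_{\mathbb P}(\log n)$. If $\omega>p_c$, there is $a>0$ such that every sequence of valid bounds has $\liminf_n\mathbb P\{U\ge an\}\ge1-\alpha$.*

The first claim follows from Proposition 2 and a union bound over sites, because the size of a subcritical cluster has an exponential tail (Antunović and Veselić, 2008). The second follows from (5), because a supercritical cube contains a cluster of linear size with probability tending to one (Penrose and Pisztora, 1996).

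For $d=2$, the numerical value of $p_c$ is about $0.593$. With Gaussian outcomes and $\pi=1/2$, a shift above $2.05$ standard deviations lets us exclude every connected zero-effect region beyond logarithmic size. For a shift below $1.06$, no valid procedure can reliably exclude one containing a fixed fraction of the sample.

## 7 Discussion

Percolation at the Chernoff affinity is attainable for every family of regions, and it is optimal for nearest-neighbour regions. Under a proposed outcome model, the benchmark can be simulated before an experiment is run, without carrying out any randomization test.

Several questions remain. For connected regions, we have not located the transition within the range $\omega\le p_c\le\rho$. Proposition 2 adapts to unknown laws only on pre-specified strata, and the minimax lower bound of Li and Zhang (2026) shows that not knowing which units are affected can cost much more. Finally, our constants grow as $\delta\downarrow0$, and we have not studied numerical performance.

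## References

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38.

Antunović, T. and Veselić, I. (2008). Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs. *J. Stat. Phys.* 130.

Arias-Castro, E. and Grimmett, G. (2013). Cluster detection in networks using percolation. *Bernoulli* 19.

arXiv:2612.21208 (2026). A sharp Bhattacharyya entropy inequality for binary linear codes.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null. *J. R. Stat. Soc. B* 85.

Chazelle, B. and Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. *Combinatorica* 10.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.

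Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23.

Fisher, R. A. (1935). *The Design of Experiments.* Oliver and Boyd.

Gallager, R. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11.

Ge, G., Wang, J., Xu, Z. and Zhao, X. (2026). Bounded VC-dimension implies the Erdős–Rado sunflower conjecture. arXiv:2609.18995.

Girardi, F., Oufkir, A., Regula, B., Tomamichel, M., Berta, M. and Lami, L. (2025). Umlaut information. arXiv:2503.18910.

Heckman, J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

Li, P. and Zhang, Y. (2026). The reach of treatment effects: randomization inference for zero-effect regions. arXiv:2610.20759.

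Matoušek, J. (1991). Cutting hyperplane arrangements. *Discrete Comput. Geom.* 6.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Penrose, M. and Pisztora, A. (1996). Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.* 28.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Shangguan, C. (2026). Thresholds and spread in set systems of bounded VC-dimension. arXiv:2609.30263.

Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

If $R=1$, then $M_z=J$ and there is nothing to prove. Otherwise $\mathbb Eh_Z^\gamma=1$ places $h_0$ and $h_1$ strictly on opposite sides of one.

**1. Positive definiteness.** The equations defining $m_z$ and $h_z$ give
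$$
\pi m_1(h_0-h_1)=h_0-1,\qquad \pi(h_0^\gamma-h_1^\gamma)=h_0^\gamma-1.
$$
Let $\varphi(t)=\sinh(\gamma t)/\sinh t$. This function is strictly decreasing for $t>0$, because $t\coth t$ is strictly increasing and $\gamma<1$. For distinct $x,y>0$,
$$
\frac{x^\gamma-y^\gamma}{x-y}=(xy)^{(\gamma-1)/2}\,\varphi\bigl(\tfrac12|\log(x/y)|\bigr).
$$
Since $|\log(h_0/h_1)|>|\log h_0|$, it follows that
$$
m_1=\frac{h_0^\gamma-h_1^\gamma}{h_0-h_1}\cdot\frac{h_0-1}{h_0^\gamma-1}
=\sqrt{\lambda_1}\,\frac{\varphi(\frac12|\log(h_0/h_1)|)}{\varphi(\frac12|\log h_0|)}\in(0,\sqrt{\lambda_1}).
$$
By symmetry, $0<m_0<\sqrt{\lambda_0}$. Thus $\det M_z=\lambda_z-m_z^2>0$ and $\lambda_z>0$, so $M_z$ is positive definite.

**2. Reduction to one variable.** We may assume $\operatorname{tr}(GJ)=G(1,1)=1$. Then $G-\xi\xi^\top$ is positive semidefinite for $\xi=(G(0,1),1)^\top$. Writing $\xi=(1-u,1)^\top$, we obtain
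$$
\operatorname{tr}(GM_z)\ge\xi^\top M_z\xi=1+2u(m_z-1)+u^2(1-2m_z+\lambda_z)=:w_z(u).
$$
It suffices to show that $\Psi(u):=\mathbb E\,w_Z(u)^{-s}-1\le0$ for all real $u$. We have
$$
w_z(0)=1,\quad w_z'(0)=2(m_z-1),\quad w_z(1)=\lambda_z,\quad w_z'(1)=2(\lambda_z-m_z).
$$
By (1), both $\Psi$ and $\Psi'$ vanish at $0$ and at $1$. Rolle's theorem gives a third zero $u^*\in(0,1)$ of $\Psi'$.

**3. Counting critical points.** By part 1, $w_z$ is a positive multiple of $Q_z(u)=(u-u_z)^2+b_z$ for some real $u_z$ and some $b_z>0$. Thus $-\Psi'$ is a positive combination of the two functions $(u-u_z)Q_z^{-1-s}$. Since $\Psi'$ has more than one zero, $u_0\ne u_1$. All its zeros lie in the open interval $I$ between $u_0$ and $u_1$. They coincide, with multiplicities, with the zeros of
$$
F(u)=\log\frac{|u-u_0|}{|u-u_1|}-(1+s)\log\frac{Q_0(u)}{Q_1(u)}+\text{constant}.
$$
Differentiation gives
$$
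F'(u)=\frac{(u_0-u_1)\,P(u)}{(u-u_0)(u-u_1)Q_0Q_1},
$$
where
$$
P(u)=Q_0Q_1-(1+s)(u-u_0)(u-u_1)\frac{Q_0'Q_1-Q_1'Q_0}{u_0-u_1}.
$$
The last fraction is a quadratic with leading coefficient $2$. Hence $P$ is a quartic with leading coefficient $1-2(1+s)<0$. It is positive at $u_0$ and $u_1$, so it has a root on each side of $I$. It therefore has at most two roots in $I$, counted with multiplicity. By Rolle's theorem, $F$ and hence $\Psi'$ have at most three zeros, counted with multiplicity.

Thus $0,u^*,1$ are the only zeros of $\Psi'$, and all are simple. Since $\Psi(-\infty)=-1<\Psi(0)$, the successive signs of $\Psi'$ are $+,-,+,-$. The maximum of $\Psi$ is $\Psi(0)=\Psi(1)=0$. ∎

### A.2 Proof of Theorem 1

**1. The null.** Fix a table whose set $A$ of unaffected units has $K(A)\ge k$. Regard (2) as a function of $n$ positive semidefinite matrices. For any $i$, it equals $\operatorname{tr}(GM^{(i)})$, where
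$$
G(a,b)=f_{k,a}^\top\Bigl(\bigotimes_{j\ne i}M^{(j)}\Bigr)f_{k,b}
$$
and $f_{k,a}$ is the restriction of $f_k$ to $x_i=a$. This Gram matrix is positive semidefinite.

Let $i\in A$. Then $R_i(Y_i)$ does not depend on $Z_i$, and $G$ depends only on the other assignments. Conditioning on those assignments, Lemma 1 shows that replacing $M^{(i)}$ by $J$ cannot decrease $\mathbb E\,\Phi_k^{-s}$.

Make this replacement for each $i\in A$ in turn. Afterwards, only vectors $x,x'$ equal to one on $A$ contribute to (2), and these have $f_k(x)=f_k(x')=1$. The statistic becomes $\prod_{i\notin A}\sum_{a,b}M^{(i)}(a,b)=1$. Hence $\mathbb E\,\Phi_k^{-s}\le1$.

If $\widehat K<K_0$, then $\Phi_{g(K_0)}^{-s}\ge1/\alpha$. Since $g(K_0)\le K_0$, Markov's inequality proves validity.

**2. The outcome model.** The matrices $M^{(i)}$ are independent, so $\mathbb E\,\Phi_k$ is (2) evaluated at their means. The diagonal entries of $\mathbb EM^{(i)}$ are nonnegative by Lemma 1, and the off-diagonal entries are nonnegative by (4). Thus $\mathbb EM^{(i)}$ is the joint law of two Bernoulli variables, each with mean $\mathbb Em^{(i)}\le r_i$.

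Consequently, $\mathbb E\,\Phi_k$ is the probability that two coupled percolations both contain a region of size at least $k$. This is at most $\theta_r(k)$. If (4) holds with equalities, both percolations equal $O_r$, and $\mathbb E\,\Phi_k=\theta_r(k)$.

If $\widehat K\ge k$, then $\Phi_j>\alpha^{1/s}$ for some $j\in\{g(k'):k'\ge k\}$. The corresponding values $\theta_r(j)$ lie in distinct dyadic intervals, none above that of $\theta_r(k)$. They therefore sum to at most $4\theta_r(k)$. Markov's inequality completes (b).

**3. Correct working ratios.** Let $\bar p_i$ be the integrand defining $\rho_{i,s}$. When $R_i=p_{i1}/p_{i0}$, we have $p_{iz}=h_z\bar p_i$. By (1), $\mathbb E\lambda^{(i)}=\mathbb Em^{(i)}=\int\bar p_i$. As $s\downarrow0$, the power mean $\bar p_i$ decreases to the geometric mean, and it is dominated by the arithmetic mean. This proves (c). ∎

### A.3 Proof of Proposition 1

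Let $V$ contain each unit independently with probability $1-\eta$. Use $R_i\equiv1$ outside $V$, so that $\Phi_k$ depends only on the data in $V$.

Complete randomization is the Bernoulli design conditioned on its total. Given $V$, the density of $Z_V$ relative to the Bernoulli design is therefore at most
$$
D(V):=\frac{\max_j\mathbb P\{\operatorname{Bin}(n-|V|,\pi)=j\}}{\mathbb P\{\operatorname{Bin}(n,\pi)=n_1\}}\le C_0\sqrt{\frac{n}{n-|V|+1}}.
$$
The inequality follows from Stirling's formula, with $C_0$ depending only on $\pi_{\min}$. Since $\mathbb E(n-|V|+1)^{-1}\le1/(\eta n)$, we have $\mathbb ED(V)\le\Gamma:=C_0/\sqrt\eta$.

Theorem 1(a), applied given $V$, yields $\mathbb E\,\Phi_k^{-s}\le\Gamma$ whenever $K_0\ge k$. Under (4), Theorem 1(b) yields
$$
\mathbb E(\Phi_k\mid V)\le D(V)\,\mathbb P\{K(O_r\cup V^c)\ge k\mid V\}.
$$
The first factor increases with $V$, because convolution cannot increase the largest atom of a distribution. The second factor decreases with $V$. Harris's inequality gives $\mathbb E\,\Phi_k\le\Gamma\theta_{\eta+(1-\eta)r}(k)$.

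Use (3) with threshold $\alpha/\Gamma$, and define $g$ using $\eta+(1-\eta)r$. The argument in A.2 gives the claim with $C=4\Gamma(\Gamma/\alpha)^{1/s}$. ∎

### A.4 Proof of Proposition 2

Enumerate all choices of rational $s>0$ and $\eta\in(0,1)$, together with a pair $(r,R)$ for each stratum. Here $r\in(0,1]$ is rational, and $R$ is a step function with finitely many rational breakpoints and positive rational values. Compute the $j$th bound from Theorem 1 or Proposition 1 at level $\alpha2^{-j}$, and report the minimum. It is valid by a union bound.

It remains to find one choice, depending only on the laws, $\pi$ and $\delta$, that satisfies (4) and $\eta+(1-\eta)r\le\rho^{1-\delta}$. In a stratum with equal laws, take $R\equiv1$ and $r=1$. In each other stratum, take $r\in(\rho,\rho^{1-\delta})$. Then take $\eta$ small enough, and $s$ so small that $\rho_s<r$ in all these strata.

Fix one such stratum. By martingale convergence for the densities relative to the sum of the two laws, $\rho_s<r$ still holds after coarsening the outcome to a sufficiently fine finite partition into rational intervals. On a cell of positive probability, let $R^*$ be the ratio of its treated and control probabilities. Choose a rational value $R$ strictly between $1$ and $R^*$, or $R=1$ if $R^*=1$.

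The cell's contribution to $\mathbb E(m^{(i)}-\lambda^{(i)})$ is a positive multiple of $\psi(R^*)$, where
$$
\psi(x):=(1-\pi)(m_0-\lambda_0)+\pi x(m_1-\lambda_1).
$$
By (1), $\psi(R)=0$. Jensen's inequality and (1) give $\psi(1)=1-\mathbb E\lambda_Z\le0$. Since $\psi$ is affine, $\psi(R^*)\ge0$. Thus $\mathbb E\lambda^{(i)}\le\mathbb Em^{(i)}$.

As $R\to R^*$ on each cell, $\mathbb Em^{(i)}$ tends to the coarsened value of $\rho_s$. It is therefore eventually below $r$, which gives (4). ∎

### A.5 Proof of Theorem 2

**Notation.** Write $c(S)=\sum_{i\in S}c_i$. For $B\in\mathcal F$, let $\mathbb P_B$ be the law of the data when units in $B$ are changed to have $Y_i(0)=Y_i(1)\sim q_i$. If $|B|\ge k$, validity gives $\mathbb P_B\{U\ge k\}\ge1-\alpha$. Under any sequential design the assignment probabilities cancel, so $d\mathbb P_B/d\mathbb P=L_B$, where
$$
L_S:=\prod_{i\in S}L_i,\qquad L_i:=\frac{q_i(Y_i)}{p_{iZ_i}(Y_i)}=\exp\{c_i-(Z_i-\pi_i)\ell_i(Y_i)\}.
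$$

**Roadmap.** Parts 1 and 2 give a moment bound and a geometric approximation. In part 3, we let the percolation select a region to plant. Part 4 shows that the resulting mixture of likelihood ratios is bounded in probability, and part 5 changes measure.

**1. Moments.** We claim that, for every $S\subseteq[n]$ and $u\in(0,1]$,
$$
\mathbb E_BL_S^u\le\exp\{u(1+\kappa u)\,c(S\cap B)\}. \tag{7}
$$
For $i\notin B$, the mean of $L_i^u$ given the assignment is at most one. For $i\in B$, put $\bar\ell_i=\int\ell_iq_i$, so that $\bar\ell_i^{\,2}\le\kappa c_i$. Assumption 2 and the inequality $e^x\le1+x+x^2e^{|x|}/2$ bound the corresponding mean by
$$
\exp\{uc_i-u(Z_i-\pi_i)\bar\ell_i+u^2\kappa c_i/2\}.
$$
In setting (ii), the first-order condition for $\pi_i^*$ is $\bar\ell_i=0$. Conditioning on the past, one unit at a time, proves (7).

In setting (i), condition on all assignments and then use
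$$
\mathbb E\exp\Bigl\{\sum_ia_i(Z_i-\pi_i)\Bigr\}\le\exp\Bigl\{\sum_ia_i^2/4\Bigr\}.
$$
To obtain this inequality, separate the positive and negative $a_i$ by Cauchy–Schwarz. Bound each part by the product of its marginal expectations, using independence or negative association (Joag-Dev and Proschan, 1983), and apply Hoeffding's lemma.

**2. Inner approximations.** There is a constant $A\ge1$, depending only on $d$, with the following property. For each $H\subseteq[n]$, there is a collection $\mathcal S(H)$ of subsets of $H$ such that
$$
|\mathcal S(H)|\le A\{1+c(H)\}^{d+1}, \tag{8}
$$
and every $B\in\mathcal F$ contains some $S\in\mathcal S(H)$ with $c((B\cap H)\setminus S)\le1$.

Indeed, moving a centre slightly in the negative first coordinate direction resolves distance ties by the prescribed rule. Hence each $B\in\mathcal F$ equals $\{j:\|v_j\|^2-2x^\top v_j<y\}$ for a nonempty open set of $(x,y)\in\mathbb R^{d+1}$. Each $j\in H$ defines a hyperplane in this parameter space, to which we give weight $c_j$.

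We use the weighted cutting lemma (Chazelle and Friedman, 1990; Matoušek, 1991). For hyperplanes in $\mathbb R^D$ of total weight $W$ and any $t\ge1$, it covers $\mathbb R^D$ by $O_D(t^D)$ possibly unbounded simplices. The interior of each simplex meets hyperplanes of total weight at most $W/t$.

Take $t=1+c(H)$. For each full-dimensional simplex, let $S$ contain the $j\in H$ whose inequality holds throughout its interior. Every $B$ has a parameter in one such interior. Then $S\subseteq B$, and the hyperplane of each $j\in(B\cap H)\setminus S$ meets that interior. This proves the claim.

**3. The planted region.** Let $\theta=\theta_{\rho^{1+\delta}}(k)$, which we may assume is positive. Order the regions of size at least $k$, and let $\nu_B$ be the probability that $B$ is the first one contained in $O_{\rho^{1+\delta}}$. The measure $\nu$ has total mass $\theta$ and satisfies
$$
\nu\{B:B\supseteq S\}\le e^{-(1+\delta)c(S)}\qquad\text{for all }S. \tag{9}
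$$
Following Ge et al. (2026), we group units by their inclusion mass $\nu(i):=\nu\{B:i\in B\}$. Put $H_0=\emptyset$ and, for $j\ge1$,
$$
H_j:=\{i:\nu(i)\ge e^{-j}\},\qquad x_j:=\theta^{-1}\sum_B\nu_B\,c(B\cap H_j).
$$
If $H_j\ne\emptyset$, then $\theta\ge e^{-j}$ and $c(H_j)\le e^jx_j$. Jensen's inequality, (8) and (9) give
$$
e^{x_j}\le\theta^{-1}\sum_{S\in\mathcal S(H_j)}e^{1+c(S)}\nu\{B:B\supseteq S\}\le Ae^{j+1}(1+e^jx_j)^{d+1}.
$$
Taking logarithms shows that $x_j\le A_1j/4$ for a constant $A_1\ge1$ depending only on $d$.

Call $B$ *good* if $\nu_B>0$ and $c(B\cap H_j)\le A_1j^3$ for all $j\ge1$. By Markov's inequality and $\sum_j(4j^2)^{-1}<1/2$, the good regions have $\nu$-mass at least $\theta/2$.

**4. The mixture likelihood ratio.** Let $L=\sum_{B'}\nu_{B'}L_{B'}$, and fix a good region $B$. The sets $D_j=B\cap(H_j\setminus H_{j-1})$ partition $B$. For each $B'$, let $j(B')$ be the largest $j\ge2$ with $c(B'\cap D_j)>e^{-j/2}$, or $1$ if there is none. For $j\ge2$, Markov's inequality gives
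$$
\nu\{B':j(B')=j\}\le e^{j/2}\sum_{i\in D_j}c_i\nu(i)\le eA_1j^3e^{-j/2}=:\epsilon_j .
$$
The bound $\epsilon_j$ also applies for $j=1$, because $\epsilon_1\ge1$.

Assign $B'$ to a cell $(j,S)$, where $j=j(B')$ and $S\in\mathcal S(B\cap H_j)$ is an inner approximation of $B'$. Then
$$
c((B'\setminus S)\cap B)\le1+\sum_{l\ge2}e^{-l/2}<2.
$$
A cell of $\nu$-mass $w>0$ contributes $L_SW$ to $L$, where $W$ is the sum of $\nu_{B'}L_{B'\setminus S}$ over the cell. By (7) and (9),
$$
\mathbb E_BW\le e^{2+2\kappa}w,\qquad w\le\min\{e^{-(1+\delta)c(S)},\epsilon_j\}.
$$
Choose $u\in(0,1]$ with $\kappa u\le\delta/2$, and put $b=u/(1+u)$. Hölder's inequality and (7) give
$$
\mathbb E_B(L_SW)^b\le(\mathbb E_BL_S^u)^{1-b}(\mathbb E_BW)^b
\le\bigl\{e^{2+2\kappa}e^{(1+\delta/2)c(S)}w\bigr\}^b
\le\bigl\{e^{2+2\kappa}\epsilon_j^{\delta/(2+2\delta)}\bigr\}^b .
$$
Since $x\mapsto x^b$ is subadditive, summing over cells yields
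$$
\mathbb E_BL^b\le\sum_{j\ge1}A(1+A_1j^3)^{d+1}\bigl\{e^{2+2\kappa}\epsilon_j^{\delta/(2+2\delta)}\bigr\}^b=:A_2<\infty .
$$
The constant $A_2$ depends only on $d$, $\kappa$ and $\delta$.

**5. Change of measure.** Set $t=\{2A_2/(1-\alpha)\}^{1/b}$. For each good $B$, validity and Markov's inequality give $\mathbb P_B\{U\ge k,\ L\le t\}\ge(1-\alpha)/2$. Therefore
$$
\frac{(1-\alpha)\theta}{4}\le\sum_B\nu_B\,\mathbb P_B\{U\ge k,\ L\le t\}
=\mathbb E\bigl[L\,\mathbf 1\{U\ge k,\ L\le t\}\bigr]\le t\,\mathbb P\{U\ge k\}.
$$
This proves the theorem with $C=4t/(1-\alpha)$. ∎

### A.6 Proof of Corollary 1

The lower inequalities are Theorem 2. For the upper inequalities, use $p_{iz}=\rho_iq_ie^{(z-\pi_i)\ell_i}$ to write
$$
\rho_{i,s}=\rho_i\int e^{x_i}q_i,\qquad x_i(y):=\gamma^{-1}\log\mathbb E\,e^{\gamma(Z-\pi_i)\ell_i(y)},
$$
where $Z\sim\operatorname{Bernoulli}(\pi_i)$. Jensen's inequality and Hoeffding's lemma give $0\le x_i\le\min\{|\ell_i|,\gamma\ell_i^2/8\}$. Since $e^x\le1+xe^x$, Assumption 2 yields $\rho_{i,s}\le\rho_i(1+\gamma\kappa c_i/8)$.

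The same calculation with $\gamma=1$ gives $1\le\rho_i(1+\kappa c_i/8)$. Hence
$$
\eta+(1-\eta)\rho_{i,s}\le\rho_i\{1+(\eta+\gamma)\kappa c_i/8\}\le\rho_i^{1-\delta}
$$
whenever $(\eta+\gamma)\kappa\le8\delta$. Apply Theorem 1 or Proposition 1 with the true likelihood ratios. ∎

### A.7 Proof of Corollary 2

**1. Upper bound.** Neighbourhoods with a common centre are nested, so $\theta_{\rho^{1-\delta}}(k)\le ne^{-(1-\delta)ck}$. Apply Proposition 2 with $(1-\delta)(1+\epsilon)>1$.

**2. Disjoint neighbourhoods.** Let $k=\lceil(1-\epsilon)c^{-1}\log n\rceil$. We use the cone argument of Stone (1977). Fix a unit $j$, and cover $\mathbb R^d$ by $A_3=A_3(d)$ cones with apex $v_j$ and angular diameter below $60^\circ$.

Within one cone, consider the centres $i\ne j$ with $j\in N_i^{(k)}$, and take the one farthest from $v_j$. All the others are strictly closer to it than $v_j$ is, so there are at most $k-1$ such centres. Each unit thus belongs to $N_i^{(k)}$ for at most $A_3k$ centres $i$. Greedy selection gives disjoint neighbourhoods $B_1,\dots,B_N$ of size $k$, with $N\ge n/(A_3k^2)$.

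**3. Lower bound.** Put $L=N^{-1}\sum_jL_{B_j}$, and choose $u\in(0,1]$ with $(1+\kappa u)(1-\epsilon)<1$. Under $\mathbb P_{B_j}$, each ratio $L_{B_l}$ with $l\ne j$ has mean at most one by (7). Subadditivity, Jensen's inequality and (7) give
$$
\mathbb EL^{1+u}=\frac1N\sum_j\mathbb E_{B_j}L^u\le1+N^{-u}e^{u(1+\kappa u)ck}=1+o(1).
$$
Since $\mathbb EL=1$, strict convexity of $x^{1+u}$ implies $L\to1$ in probability, and hence $\mathbb E|L-1|\to0$. Finally,
$$
\mathbb P\{U\ge k\}\ge\frac1N\sum_j\mathbb P_{B_j}\{U\ge k\}-\mathbb E|L-1|\ge1-\alpha-o(1).
$$
∎
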